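# The Spectral Fano Inequality: How Much Collapse Entropy Forces in Doubly-Stochastic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu's *Homogeneity Trap* asserts that high entropy suppresses the second singular value of a doubly-stochastic matrix (DSM). We determine how much suppression entropy forces. Our main result is a **spectral Fano inequality**: if every row and column of an $n\times n$ DSM has entropy at least $\log n-\delta$, then for $2\le k\le n$,

$$d\Big(\frac{\sigma_1+\dots+\sigma_k}{k}\,\Big\|\,\frac1k\Big)\le\delta,$$

where $d$ is the binary relative entropy. Equality is attained for every $\delta\le\log k$ whenever $k$ divides $n$. For large $k$, the worst-case $\sigma_k$ over all dimensions is therefore asymptotic to $\delta/\log k$. If only the rows are constrained, it is asymptotic to $\sqrt{\delta/\log k}$. For the total entropy, we find the exact trade-off with $\sigma_2$ in every dimension, and the entropy cost of an arbitrary singular spectrum up to a factor $1+O(1/\log n)$. These bounds give the exact worst-case effective depth and the duration of identity stagnation in residual networks.

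## 1. Introduction

A doubly-stochastic layer preserves the mean of its input and contracts the remainder according to its singular values $\sigma_2\ge\sigma_3\ge\cdots$. Liu [1] argues that high entropy drives $\sigma_2$ to zero, which limits the useful depth of a network. The argument rests on the uniform limit and on simulations, and gives no inequality between entropy and spectrum. We ask for the best such inequalities.

Rank decay has been studied for softmax attention [2] and Sinkhorn attention [3]. Li, Sha and Yang [4] control depth through the Doeblin bound $\sigma_2\le1-n\min_{ij} M_{ij}$. Lavi [5] proves sharp bounds for the opposite implication, that low rank forces high entropy. Calmon et al. [6] give Fano-type bounds on estimation error in terms of singular values, whereas here the singular values are the quantity being bounded.

The closest bounds we know concern $\sigma_2$ alone. With both rows and columns constrained, the sharp bound on $\sigma_2$ follows from Dobrushin's coefficient and the classical Fano inequality, so the novelty of our two-sided bound lies in $k\ge3$. With only rows constrained, the Hellinger bound of Ordentlich and Polyanskiy [7] yields $\sigma_2\le2\sqrt\delta$, and a spectral gap for $\delta<\log2$. We replace it by the exact curve, which is at most $\sqrt{2\delta}$.

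**Our Contributions.**

- **Spectral Fano Inequality:** We prove the optimal bound on every singular value under row and column constraints, and characterize equality (Theorem 1).
- **One-Sided Constraints:** Column entropies do not affect the worst-case $\sigma_2$, but dropping them costs a square root for large $k$ (Theorem 2).
- **Total Entropy:** We find a DSM of maximum entropy for each $n$ and each value of $\sigma_2$ (Theorem 3), and solve the same problem asymptotically for a whole spectrum (Theorem 4).
- **Depth:** We determine the worst-case effective depth (Theorem 5), and show that identity stagnation is guaranteed for order $\delta^{-1/2}$ layers and no longer (Proposition 1).

## 2. Preliminaries and Assumptions

### 2.1 Entropy Budgets

Throughout, $n\ge2$, logarithms are natural, and $M$ is an $n\times n$ DSM. Put $J=\mathbf1\mathbf1^\top/n$, $\mathcal P_\perp=I-J$ and $\mathcal V_\perp=\mathbf1^\perp$. Both $M$ and $M^\top$ fix $\mathbf 1$, and $\|M\|_2=1$. We may therefore take $\mathbf1/\sqrt n$ as the first left and right singular vector, with $\sigma_1=1$. The values $\sigma_2,\dots,\sigma_n$ are the singular values of $M$ on $\mathcal V_\perp$.

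The **row and column deficits** measure how far each entropy falls below $\log n$:

$$r_i=\sum_jM_{ij}\log(nM_{ij}),\qquad c_j=\sum_iM_{ij}\log(nM_{ij}).$$

Let $H(M)=-\sum_{ij}M_{ij}\log M_{ij}$, as in [1], and let $\psi(x)=(1+x)\log(1+x)-x$ for $x\ge-1$. The **total deficit** is

$$D(M)=n\log n-H(M)=\frac1n\sum_{ij}\psi(nM_{ij}-1).\tag{1}$$

The following assumptions apply only where invoked.

**Assumption 1 (Two-Sided Budget).** All $r_i\le\delta$ and all $c_j\le\delta$.

**Assumption 2 (Row Budget).** All $r_i\le\delta$.

*Remark 1 (Primitivity).* Requiring $M$ to be primitive, as [1] does, would not improve our bounds. The matrix $(1-\epsilon)M+\epsilon J$ is positive, its deficits are no larger than those of $M$, and its nontrivial singular values are $(1-\epsilon)\sigma_i$.

### 2.2 Block Operators

Write $d(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and define

$$F_k(\rho)=d\Big(\frac{1+(k-1)\rho}{k}\,\Big\|\,\frac1k\Big),\qquad0\le\rho\le1.$$

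This function increases strictly from $0$ to $\log k$. Let $\rho_k(\delta)$ be its inverse, with $\rho_k(\delta)=1$ for $\delta\ge\log k$. Pinsker's inequality gives $\rho_2(\delta)\le\sqrt{2\delta}$, and $\rho_2(\delta)\sim\sqrt{2\delta}$ as $\delta\to0$.

Given a partition of $\{1,\dots,n\}$ into $k$ blocks, let $\Pi$ be the orthogonal projection that averages within blocks. The DSM $(1-\rho)J+\rho\Pi$ has $\sigma_2=\dots=\sigma_k=\rho$, and its later singular values vanish. Two cases will be extremal.

- **Equal blocks.** For $k\mid n$ and blocks of size $n/k$, call the matrix $B_{k,\rho}$. Each row spreads mass $(1+(k-1)\rho)/k$ evenly over its own block and the rest evenly outside it. So every row and column deficit equals $F_k(\rho)$.
- **One isolated coordinate.** For the blocks $\{1\}$ and $\{2,\dots,n\}$, call the matrix $S_\rho$. Then $S_\rho=J+\rho\,\omega\omega^\top$, where $\omega=\mathcal P_\perp e_1/\|\mathcal P_\perp e_1\|_2$.

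**Lemma 1 (Largest Fourth Moment; see [10]).** Every unit vector $x\in\mathcal V_\perp$ satisfies $\max_ix_i^2\le1-1/n$ and $\sum_ix_i^4\le\sum_i\omega_i^4$.

A proof is included in Appendix A.

## 3. Sharp Bounds on Spectral Collapse

### 3.1 The Spectral Fano Inequality

Fano's inequality bounds the probability of correctly identifying one of $k$ equally likely messages. We show that the mean of the top $k$ singular values obeys the same bound. The difficulty is that singular vectors can concentrate on a few coordinates. We handle this by reweighting each entry by the leverage scores of its row and column.

**Theorem 1 (Spectral Fano Inequality).** Let $2\le k\le n$ and $p=(\sigma_1+\dots+\sigma_k)/k$. Let $\Delta_k$ be the average of the $2k$ numbers consisting of the $k$ largest row deficits and the $k$ largest column deficits. Then

$$d(p\,\|\,1/k)\le\Delta_k .$$

If $1/k<p<1$, equality holds if and only if $k\mid n$ and $M$ is some $B_{k,\rho}$ with its rows and columns permuted.

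*Proof.* Let $U,V\in\mathbb R^{n\times k}$ hold the top $k$ left and right singular vectors, each with first column $\mathbf1/\sqrt n$. Denote their rows by $u_i,v_j\in\mathbb R^k$, and set

$$a_i=\|u_i\|^2,\qquad b_j=\|v_j\|^2,\qquad z_{ij}=\langle u_i,v_j\rangle,\qquad w_{ij}=\frac{a_i+b_j}2 .$$

We have $1/n\le a_i,b_j\le1$ and $\sum_ia_i=\sum_jb_j=k$. Orthonormality and the identity $U^\top MV=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ give

$$\sum_{ij}z_{ij}=n,\qquad\sum_jz_{ij}^2=a_i,\qquad\sum_iz_{ij}^2=b_j,\qquad\sum_{ij}M_{ij}z_{ij}=kp.\tag2$$

1. **Reweighting.** Define
$$P_{ij}=\frac{w_{ij}M_{ij}}k,\qquad Q_{ij}=\frac{w_{ij}}{nk}.$$
Both are probability distributions on pairs $(i,j)$, and $Q$ has full support. Since $w_{ij}$ is a row term plus a column term,
$$\mathrm{KL}(P\|Q)=\sum_{ij}P_{ij}\log(nM_{ij})=\frac1{2k}\Big(\sum_ia_ir_i+\sum_jb_jc_j\Big)\le\Delta_k .$$
The last step holds because each family of weights lies in $[0,1]$ and sums to $k$.

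2. **A Bounded Statistic.** Let $t_{ij}=z_{ij}/w_{ij}$. As $\|u_i-v_j\|^2=2(w_{ij}-z_{ij})$, we have $t_{ij}\le1$, with equality exactly when $u_i=v_j$. By (2), $\mathbb E_Pt=p$ and $\mathbb E_Qt=1/k$. Using $1/w_{ij}\le\frac12(1/a_i+1/b_j)$, we also get
$$\mathbb E_Qt^2=\frac1{nk}\sum_{ij}\frac{z_{ij}^2}{w_{ij}}\le\frac1{2nk}\sum_{ij}\Big(\frac{z_{ij}^2}{a_i}+\frac{z_{ij}^2}{b_j}\Big)=\frac1k .$$

3. **Exponential Moment.** We use Bennett's quadratic majorant [8]. The function $(e^s-1-s)/s^2$ is strictly increasing, so for $\lambda>0$ and $t\le1$,
$$e^{\lambda t}\le1+\lambda t+(e^\lambda-1-\lambda)t^2,$$
with equality only at $t=0$ and $t=1$. Step 2 then gives $\mathbb E_Qe^{\lambda t}\le1+(e^\lambda-1)/k$.

4. **Variational Bound.** The Gibbs variational inequality states that $\mathrm{KL}(P\|Q)\ge\lambda\,\mathbb E_Pt-\log\mathbb E_Qe^{\lambda t}$, with equality exactly when $P\propto e^{\lambda t}Q$. Hence
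$$\Delta_k\ge\lambda p-\log\Big(1+\frac{e^\lambda-1}k\Big).$$
For $1/k<p<1$, the choice $e^\lambda=p(k-1)/(1-p)$ makes the right side $d(p\|1/k)$. For $p=1$, let $\lambda\to\infty$. The case $p=1/k$ is trivial, and $p\ge1/k$ always.

5. **Equality.** Suppose equality holds and $1/k<p<1$. Steps 3 and 4 force $t_{ij}\in\{0,1\}$ for all $i,j$, and
$$nM_{ij}=\frac{e^{\lambda t_{ij}}}{1+(e^\lambda-1)/k}.$$
The row and column sums now show that each row and column of $(t_{ij})$ contains exactly $n/k$ ones. Thus any vector occurring among the $u_i$ or the $v_j$ occurs exactly $n/k$ times in each list. Grouping indices by this vector puts $M$ in the form $B_{k,\rho}$. The converse was computed in Section 2.2. ∎

**Corollary 1 (Dimension-Free Decay).** Under Assumption 1,

$$\sigma_k\le\frac{\sigma_2+\dots+\sigma_k}{k-1}\le\rho_k(\delta),$$

and $B_{k,\rho_k(\delta)}$ attains both bounds when $k\mid n$. For fixed $\delta>0$, $\rho_k(\delta)\sim\delta/\log k$ as $k\to\infty$. For $0<\epsilon\le1$, at most $(e/\epsilon)e^{\delta/\epsilon}$ singular values are $\epsilon$ or larger.

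*Proof.* The first claim follows from Theorem 1 and $\Delta_k\le\delta$. With $h$ the binary entropy,

$$d(p\|1/k)=p\log k-h(p)+(1-p)\log\tfrac k{k-1}.$$

If this equals $\delta$ and $k\to\infty$, then $p\to0$, so $h(p)\to0$ and $p\log k\to\delta$. Since $\rho_k(\delta)=p+O(1/k)$, the asymptotic formula follows.

If $\sigma_k\ge\epsilon$, the number $p$ in Theorem 1 is at least $\epsilon$. The bound $h(p)\le p\log(e/p)$ then gives $\log k\le\delta/\epsilon+\log(e/\epsilon)$. ∎

### 3.2 Constraints on Rows Only

Attention entropy is usually measured row by row, so we next drop the column constraints.

**Theorem 2 (One-Sided Bounds).** Under Assumption 2:

**(a)** $\sigma_2\le\rho_2(\delta)$, and $B_{2,\rho_2(\delta)}$ attains this for even $n$.

**(b)** $\sigma_k^2\le\rho_k(\delta)$. For $0<\delta<\log k$, the supremum of $\sigma_k^2$ over all dimensions and all admissible $M$ is at least $\delta/\log k$. For fixed $\delta>0$, the worst-case $\sigma_k$ is thus asymptotic to $\sqrt{\delta/\log k}$.

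*Proof of (a).* Put $\rho=\sigma_2$ and $\eta(u)=u\log u$. Choose a unit vector $x\in\mathcal V_\perp$ with $\|M^\top x\|_2=\rho$. Let $u_i=(1/\sqrt n,\,x_i)^\top$, so that $\sum_iu_iu_i^\top=I_2$.

1. **Compression.** To column $j$ associate the positive semidefinite matrix
$$G_j=\sum_inM_{ij}\,u_iu_i^\top=\begin{pmatrix}1&\sqrt n\,(M^\top x)_j\\ \sqrt n\,(M^\top x)_j&n\sum_iM_{ij}x_i^2\end{pmatrix}.$$
Averaged over $j$, the trace of $G_j$ is $2$ and its determinant is $1-\rho^2$.

2. **Upper Bound.** Let $f$ be a unit eigenvector of $G_j$. Its eigenvalue is the average of the numbers $nM_{ij}$ with weights $\langle f,u_i\rangle^2$. Apply Jensen's inequality and sum over an orthonormal eigenbasis to get $\operatorname{tr}\eta(G_j)\le\sum_i\|u_i\|^2\eta(nM_{ij})$. Therefore
$$\frac1n\sum_j\operatorname{tr}\eta(G_j)\le\sum_i\|u_i\|^2r_i\le2\delta .$$

3. **Lower Bound.** We regard entropy as a function of elementary symmetric polynomials, as Jozsa and Mitchison do [9]. Identity (6) of Appendix B gives, for a positive semidefinite $2\times2$ matrix $G$,
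$$\operatorname{tr}\eta(G)=\int_0^\infty\Big[(\operatorname{tr}G)\log\Big(1+\frac1\tau\Big)-\log\Big(1+\frac{\operatorname{tr}G}\tau+\frac{\det G}{\tau^2}\Big)\Big]d\tau .$$
The integrand is convex in the pair $(\operatorname{tr}G,\det G)$. The average pair $(2,1-\rho^2)$ corresponds to the eigenvalues $1\pm\rho$, so
$$\frac1n\sum_j\operatorname{tr}\eta(G_j)\ge\eta(1+\rho)+\eta(1-\rho)=2F_2(\rho).$$

Steps 2 and 3 give $F_2(\rho)\le\delta$. ∎

*Proof of (b).* Multiplying a probability vector by a DSM cannot lower its entropy. The symmetric DSM $MM^\top$ therefore satisfies Assumption 1, and Corollary 1 gives $\sigma_k^2\le\rho_k(\delta)$.

For the lower bound we use an erasure channel. Take a rational $q\in(0,\delta/\log k]$, and choose $n$ so that $n/k$ and $qn/k$ are integers. Give each of the labels $1,\dots,k$ to $n/k$ rows and $qn/k$ columns, leaving the other columns unlabelled. Set $M_{ij}=k/n$ when the labels agree, $M_{ij}=0$ when they differ, and $M_{ij}=1/n$ when $j$ is unlabelled.

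This is a DSM with $r_i=q\log k\le\delta$ and $MM^\top=B_{k,q}$. Hence $\sigma_k^2=q$, which can be arbitrarily close to $\delta/\log k$. ∎

### 3.3 Finite-$n$ Collapse via Total Entropy

The quantity recorded in [1] is the total entropy $H(M)$. Under this constraint the deficit may be spent on a single coordinate, and doing so is optimal.

**Theorem 3 (Exact Entropy Curve).** For every $n\ge2$ and $\rho\in[0,1]$, the matrix $S_\rho$ maximizes $H$ among DSMs with $\sigma_2=\rho$. Equivalently, every DSM satisfies the sharp inequality $D(M)\ge D_n(\sigma_2)$, where

$$D_n(\rho)=\frac1n\Big[\psi\big((n-1)\rho\big)+2(n-1)\,\psi(-\rho)+(n-1)^2\,\psi\Big(\frac\rho{n-1}\Big)\Big].$$

*Proof.* The entries of $S=S_\rho$ take the values

$$m_1=\frac{1-\rho}n\ \le\ m_2=\frac1n+\frac\rho{n(n-1)}\ \le\ m_3=\frac1n+\rho\Big(1-\frac1n\Big).$$

Here $m_3$ occurs at $(1,1)$, $m_1$ fills the rest of the first row and column, and $m_2$ fills the remaining positions. So $D(S)=D_n(\rho)$ by (1).

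Let $\sigma_2(M)=\rho$. We prove that for every real $t$,

$$\sum_{ij}(t-M_{ij})_+^2\ \ge\ \sum_{ij}(t-S_{ij})_+^2.\tag3$$

Identity (7) of Appendix B writes $u\log u$ as an affine function plus a positive mixture of the functions $(t-u)_+^2$. Since the entries of $M$ and $S$ have the same sum, (3) implies $H(M)\le H(S)$.

1. **Dual Certificates.** Choose unit vectors $x,y\in\mathcal V_\perp$ with $x^\top My=\rho$. For $\alpha,\beta,\gamma\ge0$, put
$$Y_{ij}=\alpha(x_i-y_j)^2+\beta\Big(1-\frac1n-x_iy_j\Big)+\gamma .$$
These numbers are nonnegative by Lemma 1. Since $z_+^2\ge2Yz-Y^2$ whenever $Y\ge0$,
$$\sum_{ij}(t-M_{ij})_+^2\ge2t\sum_{ij}Y_{ij}-2\sum_{ij}Y_{ij}M_{ij}-\sum_{ij}Y_{ij}^2.\tag4$$

2. **Reduction to Fourth Moments.** Let $c=\beta(1-1/n)+\gamma$. Expanding, and using $\sum_ix_i=\sum_jy_j=0$, gives
$$\sum_{ij}Y_{ij}=2n\alpha+n^2c,\qquad\sum_{ij}Y_{ij}M_{ij}=2\alpha+nc-(2\alpha+\beta)\rho,$$
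$$\sum_{ij}Y_{ij}^2=n\alpha^2\Big(\sum_ix_i^4+\sum_jy_j^4\Big)+2\alpha^2+4n\alpha c+n^2c^2+(2\alpha+\beta)^2 .$$
Let $Y^*$ be the matrix obtained with the same coefficients and $x=y=\omega$. The three formulas also hold for $(S,Y^*)$, because $\omega^\top S\omega=\rho$. Only the fourth moments change, and by Lemma 1 they do not decrease. Thus (4) yields
$$\sum_{ij}(t-M_{ij})_+^2\ge\sum_{ij}\Big[2Y^*_{ij}(t-S_{ij})-(Y^*_{ij})^2\Big].\tag5$$

3. **Choice of Coefficients.** As $\alpha,\beta,\gamma$ vary, the matrices $Y^*$ form a convex cone. We claim that it contains $R(t)=((t-S_{ij})_+)_{ij}$ for every $t$.
   - For $t\le m_1$, we have $R(t)=0$.
   - The matrix $R(m_2)$ is constant on the off-diagonal part of the first row and column, and zero elsewhere. It is therefore a nonnegative multiple of $((\omega_i-\omega_j)^2)_{ij}$.
   - For $t\ge m_3$, take $(\alpha,\beta,\gamma)=(0,\rho,t-m_3)$.

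   The map $R$ is affine on $[m_1,m_2]$ and on $[m_2,m_3]$, so convexity covers the remaining $t$. Taking $Y^*=R(t)$ in (5) proves (3). ∎

**Corollary 2 (Scale of the Trap).** The condition $H(M)>(n-1)\log(n-1)$ forces $\sigma_2<1$, and this threshold is exact. For fixed $c\ge0$, the largest $\sigma_2$ compatible with $D(M)\le c\log n$ tends to $\min(c,1)$ as $n\to\infty$.

*Proof.* The function $D_n$ is strictly increasing, and $H(S_1)=(n-1)\log(n-1)$. The first term of $D_n(\rho)$ is $m_3\log(nm_3)+O(1)$, and the other two are $O(1)$. Hence $D_n(\rho)=\rho\log n+O(1)$ uniformly in $\rho$. ∎

Total entropy therefore guarantees $\sigma_2\to0$ only when it lies within $o(\log n)$ of its maximum $n\log n$.

### 3.4 The Cost of a Whole Spectrum

To leading order, the entropy costs of the individual singular values add.

**Theorem 4 (Additive Entropy Cost).** Let $n\ge3$ and $1=s_1\ge s_2\ge\dots\ge s_n\ge0$. Put $\Psi=\frac1n\sum_{i\ge2}\psi(ns_i)$. Every DSM with these singular values has $D(M)\ge\Psi$. Some symmetric DSM with these singular values has

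$$D(M)\le\Psi+2\sum_{i\ge2}s_i^2\le\Big(1+\frac2{\log n-1}\Big)\Psi .$$

*Proof.* The function $g(x)=\psi(\sqrt x)$ vanishes at $0$ and has the decreasing derivative $\log(1+\sqrt x)/(2\sqrt x)$. It is therefore concave and subadditive. We also have $\psi(|x|)\le\psi(x)\le x^2$ for $x\ge-1$. The first inequality follows from $\psi''(x)=1/(1+x)$, and the second from $\log(1+x)\le x$.

1. **Lower Bound.** We use a standard trace argument of Rotfel'd type. Let $A=n(M-J)$. The diagonal of $AA^\top$ is majorized by its eigenvalues. Concavity and subadditivity give
$$n\Psi=\operatorname{tr}g(AA^\top)\le\sum_ig\Big(\sum_jA_{ij}^2\Big)\le\sum_{ij}\psi(|A_{ij}|)\le nD(M).$$

2. **Construction.** We use the classical realization of a nonnegative spectrum [11, 12]. Let $\Pi_j$ fix the coordinates $1,\dots,j-1$ and average the others. These are nested orthogonal projections, with $\Pi_1=J$ and $\operatorname{rank}\Pi_j=j$. With $s_{n+1}=0$, the matrix
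$$M=\sum_{j=1}^n(s_j-s_{j+1})\Pi_j$$
is a symmetric DSM with eigenvalues $s_1,\dots,s_n$.

3. **Off-Diagonal Mass.** Let $E=M-J$. Each $\Pi_j-J$ is positive semidefinite, and its $i$th diagonal entry is $1-1/n$ when $j>i$. Thus $E_{ii}\ge(1-1/n)s_{i+1}$. Since $\|E\|_F^2=\sum_{i\ge2}s_i^2$,
$$\sum_{i\ne j}E_{ij}^2\le\frac2n\sum_{i\ge2}s_i^2 .$$

4. **Upper Bound.** In (1), use majorization and the convexity of $\psi$ on the diagonal, and $\psi(x)\le x^2$ off it:
$$D(M)\le\frac1n\operatorname{tr}\psi(nE)+n\sum_{i\ne j}E_{ij}^2\le\Psi+2\sum_{i\ge2}s_i^2 .$$
Finally, concavity of $g$ gives $\psi(ns)\ge s^2\psi(n)\ge s^2n(\log n-1)$ for $s\in[0,1]$, which yields the last inequality. ∎

### 3.5 Worst-Case Effective Depth

**Theorem 5 (Sharp Decay with Depth).** Let $M_1,\dots,M_L$ satisfy Assumption 1, and put $A_\ell=(1-\theta)I+\theta M_\ell$ with $0<\theta\le1$. For $2\le k\le n$,

$$\sigma_k(A_L\cdots A_1)\le\big(1-\theta+\theta\rho_k(\delta)\big)^L .$$

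If $k\mid n$, equality holds at every depth for $M_\ell=B_{k,\rho_k(\delta)}$. For $k=2$, Assumption 2 suffices.

*Proof.* The sum of the $m$ largest singular values is subadditive (Ky Fan), and their product is submultiplicative (Horn); see [13, Chapter 3]. Apply these facts on $\mathcal V_\perp$ with $m=k-1$.

By Corollary 1 and Ky Fan's inequality, the arithmetic mean of $\sigma_2(A_\ell),\dots,\sigma_k(A_\ell)$ is at most $1-\theta+\theta\rho_k(\delta)$. So is their geometric mean, and Horn's inequality gives the claim. For $k=2$, Theorem 2(a) can replace Corollary 1. Equality follows from the eigenvalues of $B_{k,\rho}$. ∎

For $\theta=1$ and $0<\delta<\log k$, a stack can thus keep $k-1$ detail directions at gain at least $\epsilon$ only while

$$L\le\frac{\log(1/\epsilon)}{-\log\rho_k(\delta)}.$$

When $k\mid n$, every such depth is achieved. This is the optimal entropy-based form of the effective depth in [1].

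## 4. Extension to Residual Networks

Liu [1, Proposition 1] argues that a high-entropy residual network cannot substantially rotate its features as $L\to\infty$. We measure rotation on the detail component $\mathcal P_\perp x$, whose direction is the output of Layer Normalization. In this sense stagnation has a finite duration.

**Proposition 1 (Duration of Identity Stagnation).** Let $x_{\ell+1}=x_\ell+\phi(M_\ell x_\ell)$, where the $1$-Lipschitz function $\phi$ acts coordinatewise and $\mathcal P_\perp x_0\ne0$. Let $0<\delta<\frac12\log2$.

1. If every $M_\ell$ satisfies Assumption 2, each layer turns the detail component by at most $\arcsin\rho_2(\delta)$.
2. If $4\mid n$ and $\phi$ is ReLU, there are an input and a single positive DSM satisfying Assumption 1 for which every layer turns the detail component by $\arctan\big(\tfrac12\rho_2(2\delta)\big)$, in the same plane and direction.

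*Proof.* The identity $\|\mathcal P_\perp z\|^2=\frac1{2n}\sum_{ij}(z_i-z_j)^2$ shows that $\|\mathcal P_\perp\phi(z)\|\le\|\mathcal P_\perp z\|$. By Theorem 2(a), the update to the detail component has norm at most $\rho_2(\delta)\|\mathcal P_\perp x_\ell\|$. Since $\rho_2(\delta)<1$, this proves the first claim.

For the second, take orthogonal sign vectors $a,b\in\mathcal V_\perp$, let $\epsilon=\frac12\rho_2(2\delta)<\frac12$, and put

$$M=J+\frac\epsilon n\,(ab^\top-ba^\top).$$

Each row and column of $nM$ takes the values $1$, $1+2\epsilon$ and $1-2\epsilon$ with frequencies $\frac12,\frac14,\frac14$. So $M$ is a positive DSM whose deficits all equal $\frac12F_2(2\epsilon)=\delta$.

Starting from $x_0=2\cdot\mathbf1+a$, all iterates are positive, and hence $x_{\ell+1}=(I+M)x_\ell$. Since $Ma=-\epsilon b$ and $Mb=\epsilon a$, the matrix $I+M$ acts on $\operatorname{span}(a,b)$ as a dilation composed with a rotation by $\arctan\epsilon$. ∎

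As $\delta\to0$, the two angles are asymptotic to $\sqrt{2\delta}$ and $\sqrt\delta$. A fixed rotation therefore requires order $\delta^{-1/2}$ layers, and that many suffice, even with tied weights.

## 5. Numerical Values

We evaluate the formulas at $n=64$, the dimension used in [1]. No simulation is involved.

**Total entropy (Theorem 3).**

| $\sigma_2$ | 0 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|
| Largest $H(M)$ | 266.17 | 266.03 | 264.59 | 261.02 |

A DSM can have 98% of the maximum entropy and still transmit one detail direction without loss.

**Row and column entropy (Corollary 1).**

| $k$ | 2 | 4 | 16 | 64 |
|---|---|---|---|---|
| Least $\delta$ allowing $\sigma_k\ge1/2$ | 0.131 | 0.313 | 0.812 | 1.427 |

## 6. Conclusion

The strength of the Homogeneity Trap depends on which entropy is controlled. Total entropy forces $\sigma_2\to0$ only within $o(\log n)$ of its maximum. A budget on every row gives dimension-free decay at the rate $\sqrt{\delta/\log k}$. Adding the columns improves this to $\delta/\log k$, with the exact curve given by the spectral Fano inequality.

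Two questions are settled here only asymptotically: the one-sided bound for $k\ge3$, and the least total deficit of a general spectrum. Their exact values remain open.

## Appendix A. Proof of Lemma 1

Since $x_i=\langle x,\mathcal P_\perp e_i\rangle$, we have $x_i^2\le1-1/n$. If $n=2$, then $x=\pm\omega$. For $n\ge3$, let $\kappa=\sum_ix_i^4$, and for $i\ne j$ put

$$T_{ij}=(n-2)x_ix_j+x_i^2+x_j^2-\frac1{n-1}.$$

This array is symmetric, and $\sum_{j\ne i}T_{ij}=0$ for each $i$. Therefore

$$0\le\sum_{i\ne j}T_{ij}^2=(n-2)\sum_{i\ne j}T_{ij}x_ix_j=(n-2)\Big(n-2+\frac1{n-1}-n\kappa\Big).$$

For $i,j\ge2$, we have $\omega_1^2=1-1/n$, $\omega_1\omega_j=-1/n$ and $\omega_i\omega_j=1/(n(n-1))$. Every $T_{ij}$ thus vanishes at $x=\omega$, so $\omega$ maximizes $\kappa$. ∎

## Appendix B. Two Integral Formulas

For $u\ge0$,

$$u\log u=\int_0^\infty\Big[u\log\Big(1+\frac1\tau\Big)-\log\Big(1+\frac u\tau\Big)\Big]d\tau.\tag6$$

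Indeed, $\int_0^R\log(1+u/\tau)\,d\tau=u+u\log R-u\log u+o(1)$ as $R\to\infty$. The integral in (6) converges absolutely, since its integrand is $O(\tau^{-2})$ at infinity and at most logarithmic at zero.

For $0\le u\le1$,

$$u\log u=(u-1)+\frac{(1-u)_+^2}2+\int_0^1\frac{(t-u)_+^2}{2t^2}\,dt.\tag7$$

Both sides have second derivative $1/u$ on $(0,1)$, and both have value $0$ and slope $1$ at $u=1$. Both also vanish at $u=0$.
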